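# Which Dependence Hypotheses Are Distribution Free? A Converse to the Rosenblatt Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rosenblatt transformation carries every continuous law under which $X$ and $Y$ are independent given $Z$ to the uniform law. It also preserves the null hypothesis when it is computed from a wrong law. These two facts underlie the distribution free test of Cai, Li and Zhang (2021). We determine the hypotheses for which such a reduction exists. Consider any hypothesis on the copula of $d$ variables with a positive density, closed in total variation and containing independence. We show that it can be reduced, by any measurable maps, if and only if it is a lattice conditional independence model. (a) The hypothesis is not assumed to involve conditional independence, so the result characterizes this notion. (b) Only finitely many hypotheses qualify in each dimension, eleven for three variables. (c) Each of them has a distribution free test in closed form. (d) For every other directed or undirected graphical model, a much weaker first order reduction is already impossible. The main tool is a rigidity theorem for closed groups of measurable transformations that contain the marginal monotone maps.

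*Key words: Conditional independence, copula, distribution free, graphical model, transformation group.*

## 1 Introduction

The classical distribution free tests come from changes of variables. All continuous laws with independent coordinates are monotone images of one another, so one table of critical values serves for all of them (Lehmann and Romano, 2005). Conditional independence looks different. Its nuisance parameters are conditional distributions, and it cannot be tested consistently without assumptions (Shah and Peters, 2020; Sutherland, 2026).

A change of variables is nevertheless available. Following Rosenblatt (1952), put $U=F_{X\mid Z}(X\mid Z)$, $V=F_{Y\mid Z}(Y\mid Z)$ and $W=F_Z(Z)$. Tests based on such variables were studied by Song (2009), Bergsma (2011), Patra, Sen and Székely (2016) and Petersen and Hansen (2021), and with more general transport maps by He et al. (2025). Cai, Li and Zhang (2021) constructed an index of $(U,V,W)$ whose limiting null law can be tabulated and is unaffected by the estimation of the transformation. Two properties explain this result. First, $(U,V,W)$ is uniform under every null law. Second, if wrong continuous and strictly increasing conditional distribution functions are used, then $X\perp Y\mid Z$ is still equivalent to $U\perp V\mid W$. One would like a transformation with these properties for other hypotheses, and in particular for the Markov property of a whole causal graph.

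The closest earlier results concern Gaussian models and linear maps. Andersson and Perlman (1993) introduced the lattice conditional independence models, on which a group of block triangular matrices acts transitively. Andersson et al. (1997) identified them with the models of transitive directed acyclic graphs. Letac and Massam (2007) studied the undirected graphs with a transitive linear group. Draisma, Kuhnt and Zwiernik (2013) and Draisma and Zwiernik (2015) computed the linear symmetries of Gaussian undirected and chain graph models. For smooth maps, Zhang et al. (2024) obtained related restrictions by differentiating log densities. All these works start from a graph and restrict the transformations.

In this paper we start from an arbitrary hypothesis on the copula and allow arbitrary measurable maps. Among closed hypotheses that contain independence, we prove that the two properties hold exactly for the lattice models. The result has the following features. (a) No graph, algebraic structure or smoothness is assumed. Conditional independence appears only in the conclusion. (b) The maps may be discontinuous and many-to-one, and may depend on the null law in any way. (c) For three variables, the hypothesis of Cai, Li and Zhang is, up to relabelling, the only reducible one beyond ordinary independence statements. (d) For graphical models the obstruction is present at first order. Outside the lattice class, no score with a fixed null law is insensitive to estimation error and sensitive to all local alternatives.

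Section 2 states the classification and the rigidity theorem behind it. Section 3 gives a test for every lattice model and introduces the first order notion. Section 4 treats graphical models, Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2 Methodology

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. After a fixed marginal transformation, the observation $X=(X_1,\dots,X_d)$ takes values in $\Omega=(0,1)^d$. We write $\lambda$ for Lebesgue measure on a unit cube of any dimension. Let $\mathcal P$ be the set of laws on $\Omega$ with an almost everywhere positive density, with the total variation topology. Closures are taken in $\mathcal P$. The image of a measure $Q$ under a map $T$ is written $TQ$.

The distribution functions of the laws on $(0,1)$ with an almost everywhere positive density form a group $\mathcal A$ under composition. Let $K=\mathcal A^d$ act on $\Omega$ coordinatewise. A set $M\subset\mathcal P$ is a *copula hypothesis* if $kM=M$ for all $k\in K$. Equivalently, membership in $M$ depends only on the copula.

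**Definition 1.** A hypothesis $M\subset\mathcal P$ is *reducible* if there are a standard Borel space $\Omega'$, a law $\nu$ and a set of laws $\mathcal N$ on $\Omega'$, and Borel maps $T_P:\Omega\to\Omega'$ for $P\in M$, such that

(R1) $T_PP=\nu$ for every $P\in M$;

(R2) for every $P\in M$ and $Q\in\mathcal P$, we have $Q\in M$ if and only if $T_PQ\in\mathcal N$.

Condition (R1) allows critical values to be tabulated. By itself it can always be met. Condition (R2) says that a transformation computed from a wrong null law neither creates nor hides a violation. Together they say that the transformed problem $(\nu,\mathcal N)$ contains nothing unknown.

Let $\prec$ be a strict partial order on $[d]$, and put $\mathrm{pa}(j)=\{i:i\prec j\}$. The *lattice model* of $\prec$ is
$$
L_\prec=\Big\{P\in\mathcal P:\ p(x)=\prod_{j=1}^d p(x_j\mid x_{\mathrm{pa}(j)})\Big\}.
$$
It is the Markov model of a transitive directed acyclic graph. The order $Z\prec X$, $Z\prec Y$ gives $X\perp Y\mid Z$. Let $\Gamma_\prec$ be the set of measurable maps $T$ with
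$$
T_j(x)=F_j(x_j\mid x_{\mathrm{pa}(j)}),\qquad F_j(\,\cdot\mid x_{\mathrm{pa}(j)})\in\mathcal A,\qquad j\in[d]. \tag{1}
$$
For $P\in\mathcal P$, let $R_P\in\Gamma_\prec$ be given by the conditional distribution functions of $P$.

**Proposition 1.** *The set $\Gamma_\prec$ is a group, and $L_\prec=\Gamma_\prec\lambda$. The model $L_\prec$ is a closed copula hypothesis. It is reducible with $T_P=R_P$, $\nu=\lambda$ and $\mathcal N=L_\prec$.*

This is the nonparametric form of the group action of Andersson and Perlman (1993). Our subject is the converse.

### 2.1 A classification of reducible hypotheses

**Theorem 1.** *Let $M$ be a closed copula hypothesis that contains $\lambda$. Then $M$ is reducible if and only if $M=L_\prec$ for some partial order $\prec$.*

*If closedness is dropped, a reducible $M$ is a dense subset of some $L_\prec$.*

For $d=2$ the only possibilities are independence and $\mathcal P$. Thus symmetry of the copula, positive quadrant dependence and the Gaussian copula family are not reducible.

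For $d=3$ there are eleven possibilities. They are $\mathcal P$, mutual independence, and the three labellings of each of
$$
X\perp(Y,Z),\qquad X\perp Y,\qquad X\perp Y\mid Z .
$$
Pairwise independence is not on the list. Neither is the conjunction of $X\perp Y$ and $X\perp Y\mid Z$.

Every list of conditional independence statements defines a closed copula hypothesis containing $\lambda$, so the theorem covers all such models in all dimensions. The assumption $\lambda\in M$ cannot be removed, because the hypothesis that the copula equals a given one is reducible.

### 2.2 Rigidity of the symmetry group

Let $\mathbb G$ be the group, modulo null sets, of Borel maps $T:\Omega\to\Omega$ that are injective on a set of full measure and satisfy $T\lambda\in\mathcal P$. We identify $f\in L^1(\lambda)$ with the measure $f\lambda$, so that $Tf$ is the density of its image. Each $T\in\mathbb G$ is then a linear isometry of $L^1(\lambda)$ onto itself. We say that $T_n\to T$ if $\|T_nf-Tf\|_1\to0$ for every $f$. Composition and inversion are continuous, and the symmetry group $\{T:TM=M\}$ of a closed hypothesis is closed.

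For $j\notin A$, let $\Gamma(j\mid A)$ be the group of maps that replace $x_j$ by $F(x_j\mid x_A)$, where $F(\cdot\mid x_A)\in\mathcal A$, and fix the other coordinates. These are the conditional monotone transformations.

For a preorder $\preceq$ on $[d]$, a *down-set* is a set $D$ such that $i\preceq j\in D$ implies $i\in D$. The *associated partial order* breaks ties by index: $i\prec j$ if $i\preceq j$ and either $j\not\preceq i$ or $i<j$.

A Borel map $\tau$ on $\Omega$ is *piecewise a subvector* if, up to null sets, there is a partition $(\Omega_S)_{S\subset[d]}$ of $\Omega$ with two properties. Each $\Omega_S$ belongs to both $\sigma(\tau)$ and $\sigma(x_S)$. On $\Omega_S$, the variables $\tau$ and $x_S$ are measurable functions of each other.

**Theorem 2.** *Let $H$ be a closed subgroup of $\mathbb G$ containing $K$. There is a preorder $\preceq$ on $[d]$, with associated partial order $\prec$, such that:*

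*(1) $\Gamma(j\mid A)\subset H$ if and only if $i\preceq j$ for all $i\in A$.*

*(2) For every $T\in H$ and every down-set $D$, the map $T_D=(T_j)_{j\in D}$ is piecewise a subvector.*

*(3) The orbit $H\lambda$ equals $L_\prec$.*

Thus the symmetry group of any closed copula hypothesis lies between $\Gamma_\prec$ and the symmetry group of $L_\prec$, for some order $\prec$. The pieces in (2) are needed. For example, exchanging $X$ and $Y$ on the event $\{Z>1/2\}$ preserves the hypothesis $X\perp Y\mid Z$.

The elements of $H$ need not be continuous, so Lie algebra methods are not available. The proof conjugates a monotone map supported on a thin slab by an arbitrary $g\in H$, and then magnifies the slab. The limit is a conditional monotone transformation. It records where $g$ leaves a coordinate unchanged, and this information is enough to prove (2) and (3).

## 3 Extensions

### 3.1 A test for every lattice model

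The construction of Cai, Li and Zhang (2021) extends to all the models in Theorem 1. Their centred kernel is
$$
s(u,v)=e^{-|u-v|}+e^{-u}+e^{u-1}+e^{-v}+e^{v-1}+2e^{-1}-4 .
$$
For $u,v\in\Omega$ write $s_j=s(u_j,v_j)$, and define
$$
\kappa(u,v)=\prod_{j=1}^d(1+s_j)-1-\sum_{j=1}^d s_j\prod_{i\prec j}(1+s_i). \tag{2}
$$
For independent $X,X'$ with law $P\in\mathcal P$, let $\rho(P)=E\kappa\{R_P(X),R_P(X')\}$. Let $P^*\in L_\prec$ have density $\prod_jp(x_j\mid x_{\mathrm{pa}(j)})$. Given a sample $X^{(1)},\dots,X^{(n)}$ and an estimate $\widehat Q\in L_\prec$ independent of it, put
$$
\widehat\rho=n^{-2}\sum_{a,b=1}^n\kappa\{R_{\widehat Q}(X^{(a)}),R_{\widehat Q}(X^{(b)})\}.
$$

For $P\in M$, the *tangent space* $\mathcal T_P\subset L^2(P)$ is the closed linear span of the constants and of the scores of paths in $M$ that are differentiable in quadratic mean at $P$. Let $\Phi(u)=\kappa(u,\cdot)$, an element of the reproducing kernel Hilbert space of $\kappa$. Let $\zeta$ be a centred Gaussian element with the covariance of $\Phi$ under $\lambda$.

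**Theorem 3.** *Let $M=L_\prec$.*

*(1) We have $\rho(P)\ge0$, with equality if and only if $P\in M$. If $\widehat Q\to P^*$ in total variation in probability, then $\widehat\rho\to\rho(P)$ in probability.*

*(2) Suppose that $P\in M$ and that the Hellinger distance from $\widehat Q$ to $P$ is $o_p(n^{-1/4})$. Then $n\widehat\rho\to\|\zeta\|^2$ in distribution.*

*(3) In the setting of (2), let the sample come instead from $P_{1/\sqrt n}$, where $(P_t)$ is a path in $\mathcal P$ that is differentiable in quadratic mean at $P$ with score $f$. Then $n\widehat\rho\to\|\zeta+\delta\|^2$ in distribution, where $\delta=E_P\{f\,\Phi(R_P)\}$. Moreover, $\delta=0$ if and only if $f\in\mathcal T_P$.*

The law of $\|\zeta\|^2$ depends only on $\prec$ and can be simulated from uniform variables.

### 3.2 Pivotal scores

Condition (R2) is a global requirement, while an asymptotic analysis uses only a neighbourhood of the true law. The next definition keeps only what is needed at first order.

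**Definition 2.** A hypothesis $M$ has a *pivotal score* if there are Borel maps $\Phi_P$, $P\in M$, from $\Omega$ into one separable Hilbert space, with $E_P\|\Phi_P\|^2<\infty$, such that

(S1) the law of $\Phi_P(X)$ under $P$ is the same for all $P\in M$;

(S2) for $f\in L^2(P)$, we have $E_P(f\Phi_P)=0$ if and only if $f\in\mathcal T_P$.

Suppose that $\Phi_P$ is computed at a fitted null law $P$, while the data follow $(1+\epsilon f)P$. Its mean is then $\epsilon E_P(f\Phi_P)$. So (S2) asks that errors within the null cause no first order bias, and that every other direction be detected. The statistic of Cai, Li and Zhang is the squared norm of an average of such scores. Every lattice model has the pivotal score $\Phi\circ R_P$.

## 4 Application to Causal Discovery

For any directed acyclic graph, the Markov property is equivalent to the mutual independence of the residuals $F(X_j\mid X_{\mathrm{pa}(j)})$. It is therefore tempting to test a candidate graph by the method of Section 3.1. The next theorem says exactly when a pivotal score can be built from these residuals, or from any other functions of an observation.

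**Theorem 4.** *Let $M\subset\mathcal P$ be the Markov model of a directed acyclic graph or an undirected graph $G$. The following are equivalent.*

*(1) $M$ has a pivotal score.*

*(2) $M$ is reducible.*

*(3) $M$ is a lattice model.*

*(4) In the directed case, $G$ is Markov equivalent to a transitive directed acyclic graph. In the undirected case, $G$ has no induced path or cycle on four vertices.*

Every graph on three vertices satisfies (4). On four vertices, the Markov chain $1\to2\to3\to4$ fails, and so does the graph with edges $1\to3$, $2\to3$ and $3\to4$. The proof that (1) implies (4) uses only null laws with a Gaussian copula. Hence the obstruction is not caused by irregular null laws.

## 5 Discussions

Ordinary independence and conditional independence belong to one finite family, indexed by partial orders. Under the assumptions of Theorem 1, this family exhausts the hypotheses that a change of variables can free of unknowns.

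The results concern transformations of individual observations. They do not exclude tests calibrated by resampling. Nor do they exclude tests in which only the limit law is made pivotal, for example by a unitary transformation of the empirical process (Khmaladze, 2016). We have also assumed positive densities throughout. Theorem 1 covers all conditional independence models, whereas Theorem 4 covers the two main graphical classes. We do not know whether a pivotal score forces a lattice model for every list of conditional independence statements.

## 6 Technical Proofs

Sets and functions are identified when they agree almost everywhere.

### 6.1 Proof of Proposition 1

Let $T$ have the form (1). By transitivity, $T_{\mathrm{pa}(j)}(x)$ is a function of $x_{\mathrm{pa}(j)}$. This function is bijective, as one sees by solving for the coordinates in an order compatible with $\prec$. Hence compositions and inverses again have the form (1).

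If $f_j$ is the density of $F_j$, then $T$ carries the law with density $\prod_jf_j(x_j\mid x_{\mathrm{pa}(j)})$ to $\lambda$. Therefore $L_\prec=\Gamma_\prec\lambda$. An orbit and its complement are invariant under the group, which gives (R2). Since $K\subset\Gamma_\prec$, the model is a copula hypothesis. Finally, convergence in total variation gives almost everywhere convergence of all marginal densities along a subsequence. So the factorization passes to limits in $\mathcal P$. $\square$

We will also use the following fact.

**(F)** *Let $\preceq$ be a preorder with associated partial order $\prec$. If $P\in\mathcal P$ satisfies $X_A\perp X_B\mid X_{A\cap B}$ for all down-sets $A,B$ of $\preceq$, then $P\in L_\prec$.*

To see this, list the equivalence classes of $\preceq$ in a compatible order. For a class $C$, let $A$ be the union of the earlier classes and let $B$ be the smallest down-set containing $C$. The assumption gives $p(x_C\mid x_A)=p(x_C\mid x_{B\setminus C})$. Multiply over the classes, and apply the chain rule within each class.

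### 6.2 Proof of Theorem 2

We begin with a convergence criterion.

**(C)** *Let $T_n,T:\Omega\to\Omega$ be Borel maps with $T_n\lambda,T\lambda\ll\lambda$, and let $T$ be injective. Suppose that $T_n\to T$ in measure and that $T_nQ\to TQ$ in total variation for one $Q\in\mathcal P$. Then $\|T_nf-Tf\|_1\to0$ for all $f\in L^1$.*

Indeed, let $\varphi$ be continuous on $[0,1]^d$. The measure $T_n\{(\varphi\circ T)Q\}$ differs by $o(1)$ in norm from $T_n\{(\varphi\circ T_n)Q\}=\varphi\cdot T_nQ$. The latter tends to $\varphi\cdot TQ=T\{(\varphi\circ T)Q\}$. The measures $(\varphi\circ T)Q$ are dense in $L^1$ because $T$ is injective. This proves (C).

The criterion has two consequences. First, let $\mathcal A_0\subset\mathcal A$ consist of the smooth diffeomorphisms that equal the identity near $0$ and $1$. Then $\mathcal A_0$ has a countable subset that is dense in $\mathcal A$. For this, approximate the density of $a\lambda$ by smooth positive densities equal to one near the endpoints, and take quantile functions.

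Second, call $q=(q_1,\dots,q_d)$ a *zoom* if it acts coordinatewise and each $q_i$ is the quantile function of an absolutely continuous law on $(0,1)$. Mixing these laws with a vanishing amount of the uniform law gives $k_n\in K$ with
$$
\|k_nf-qf\|_1\to0\quad(f\in L^1),\qquad \lambda(k_n^{-1}E\,\triangle\,q^{-1}E)\to0\quad(E\text{ Borel}). \tag{3}
$$
The second limit follows from the first, applied to the indicators of $q^{-1}E$ and of its complement.

Fix a coordinate $j$. For $a\in\mathcal A$ and a measurable set $E$ of values of the other coordinates, let $a^E$ apply $a$ to $x_j$ when $x_{-j}\in E$, and do nothing otherwise. Then $a^Ef=a(f1_E)+f1_{E^c}$, so $a^E$ is continuous in $a$ and in $1_E\in L^1$. Define
$$
\mathcal C_j=\{E:\ a^E\in H\text{ for all }a\in\mathcal A\}.
$$

**Lemma 1.** *There is a preorder $\preceq$ such that $\mathcal C_j=\sigma(x_i:i\preceq j,\ i\ne j)$ for every $j$. It satisfies part (1) of Theorem 2.*

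*Proof.* The class $\mathcal C_j$ contains the whole space and is closed under limits in measure. It is closed under complements because $a^{E^c}=a\circ(a^{-1})^E$. For intersections we use commutators, a device familiar from Barrington (1989):
$$
a^Eb^F(a^E)^{-1}(b^F)^{-1}=(aba^{-1}b^{-1})^{E\cap F}.
$$
Given $a\in\mathcal A_0$, choose $b_n\in\mathcal A$ that maps the support of $a$ into $(0,1/n)$. Then $b_na^{-1}b_n^{-1}$ is the identity outside $(0,1/n)$, so $ab_na^{-1}b_n^{-1}\to a$. Commutators are therefore dense in $\mathcal A$, and $\mathcal C_j$ is a $\sigma$-algebra.

Suppose that $g\in H$ fixes $x_j$ and acts on $x_{-j}$ without reference to $x_j$. Then $g^{-1}a^Eg=a^{g^{-1}E}$, so $\mathcal C_j$ is invariant under $g$. By (3), it is also closed under preimages by zooms of $x_{-j}$.

Suppose that some $E\in\mathcal C_j$ depends on $x_i$. By Fubini's theorem, there are a density point $z$ of $E$ and a density point $z'$ of $E^c$ that differ only in coordinate $i$. Passing to the complement if necessary, assume $z_i<z_i'$. Fix $t\in(0,1)$. For $l\ne i$, let $q_l$ be the quantile function of the uniform law on $(z_l-\epsilon,z_l+\epsilon)$. Let $q_i$ be that of the mixture, with weights $t$ and $1-t$, of the uniform laws on $(z_i-\epsilon,z_i+\epsilon)$ and $(z_i'-\epsilon,z_i'+\epsilon)$. As $\epsilon\to0$, the set $q^{-1}E$ tends in measure to $\{x_i<t\}$. Hence $\sigma(x_i)\subset\mathcal C_j$.

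It follows that $\mathcal C_j=\sigma(x_{A_j})$, where $A_j$ is the set of coordinates on which some member of $\mathcal C_j$ depends. Write $i\preceq j$ if $i\in A_j\cup\{j\}$.

If $\Gamma(j\mid A)\subset H$, then clearly $A\subset A_j$. Conversely, let $g\in\Gamma(j\mid A_j)$ correspond to the conditional density $f(x_j\mid x_{A_j})$. Approximate $f$ in $L^1$ by positive conditional densities $f_n$ that take finitely many values as $L^1(0,1)$-valued functions of $x_{A_j}$. The corresponding maps $g_n$ are finite products of maps $a^E$ with $E\in\mathcal C_j$, so they lie in $H$. They tend to $g$ in measure. Since $g_nf_n=gf=1$, we also have $\|g_nf-gf\|_1=\|f-f_n\|_1\to0$. By (C), $g\in H$.

Finally, let $i\preceq l\preceq j$ with $i,l,j$ distinct. The class $\mathcal C_j$ contains $\{x_l<1/2\}$ and is invariant under $\Gamma(l\mid\{i\})\subset H$. So it contains a set that depends on $x_i$, and $i\preceq j$. $\square$

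The next lemma is the central step.

**Lemma 2.** *For every $g\in H$ and $j\in[d]$, the set $E=\{x:g_j(x)=x_j\}$ belongs to $\sigma(x_i:i\preceq j)$.*

*Proof.* Write $x=(t,z)$ with $t=x_j$, and let $E_t$ be the section of $E$ at $t$. By Lemma 1 and Fubini's theorem, it suffices to show that $E_t\in\mathcal C_j$ for almost every $t$. By density, it suffices to fix $a\in\mathcal A_0$ and show that $a^{E_t}\in H$ for almost every $t$.

Divide $(0,1)$ into $N$ equal intervals $I$. Let $q_I$ be the zoom that maps the $t$ axis affinely onto $I$ and fixes $z$. Let $a_I\in K$ equal $q_Iaq_I^{-1}$ on the slab $\{t\in I\}$ and the identity elsewhere. Put
$$
h_I=g^{-1}a_Ig\in H,\qquad a_N=\prod_Ia_I .
$$
Take bounded functions $u(t)$ and $f(z)$. Let $v=au$ be the image density of $u$, which is also bounded. Let $u_N(t)$ and $v_N(t)$ be $u$ and $v$ evaluated at the fractional part of $Nt$. For every $\psi\in L^1(\Omega)$,
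$$
\|a_N(u_N\psi)-v_N\psi\|_1\to0. \tag{4}
$$
For uniformly continuous $\psi$, this holds because $a_N(u_N\psi)=v_N\cdot(\psi\circ a_N^{-1})$ and $a_N$ moves points by at most $1/N$. The general case follows because both operators in (4) are bounded uniformly in $N$.

We first consider mass on $E$. Put $\psi=g(f1_E)$. Since $g$ preserves $t$ on $E$, we have $g(wf1_E)=w\psi$ for every bounded function $w(t)$. Applying the isometry $g$ to each term gives
$$
\sum_I\big\|h_I(u_Nf1_E1_I)-v_Nf1_E1_I\big\|_1=\|a_N(u_N\psi)-v_N\psi\|_1\to0. \tag{5}
$$

We next consider mass outside $E$. If $t\in I$ and $|g_j(x)-t|>1/N$, then $a_I$ fixes $g(x)$, so $h_I(x)=x$. Therefore
$$
\sum_I\big\|h_I(u_Nf1_{E^c}1_I)-u_Nf1_{E^c}1_I\big\|_1\le2\|u\|_\infty\|f\|_\infty\,\lambda\{0<|g_j-x_j|\le1/N\}\to0. \tag{6}
$$

For any set $F$ of values of $z$,
$$
q_I(uf)=Nu_Nf1_I,\qquad q_Ia^F(uf)=N(v_N1_F+u_N1_{F^c})f1_I .
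$$
Let $I(t)$ be the interval containing $t$. These formulas show that
$$
\int_0^1\big\|h_{I(t)}q_{I(t)}(uf)-q_{I(t)}a^{E_t}(uf)\big\|_1\,dt \tag{7}
$$
is bounded by the sum of the left sides of (5) and (6), plus a constant times
$$
N\iint_{|s-t|\le1/N}\lambda(E_s\triangle E_t)\,ds\,dt .
$$
The last quantity tends to zero by continuity of translations in $L^1$. So (7) tends to zero.

Choose a countable family of products $uf$ with dense linear span, and pass to a diagonal subsequence of $N$. All the operators are isometries. Hence, for almost every $t$, with $I=I(t)$ and $b=a^{E_t}$,
$$
\|h_Iq_I\varphi-q_Ib\varphi\|_1\to0\qquad\text{for all }\varphi\in L^1 .
$$
Fix such a $t$ and a dense sequence $(\varphi_l)$ in $L^1$. By (3), choose $k_N\in K$ that is within $1/N$ of $q_I$ on $\varphi_l$ and $b\varphi_l$ for all $l\le N$. Then
$$
\|k_N^{-1}h_Ik_N\varphi_l-b\varphi_l\|_1=\|h_Ik_N\varphi_l-k_Nb\varphi_l\|_1\to0
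$$
for every $l$. Since $H$ is closed, $b\in H$. $\square$

**Lemma 3.** *Let $\tau$ be a Borel map from $\Omega$ into a Euclidean space. Suppose that $\{\tau\circ k=\tau\}\in\sigma(\tau)$ for every $k\in K$. Then $\tau$ is piecewise a subvector.*

*Proof.* Fix $i$. Let $x^s$ denote $x$ with its $i$th coordinate replaced by $s$, and put
$$
\beta_x(s)=1\{\tau(x^s)=\tau(x)\},\qquad C_i=\{x:\beta_x(s)=1\text{ for almost every }s\}.
$$
Let $x$ and $x'$ be uniform on $\Omega$, with $\tau(x)=\tau(x')$, and conditionally independent given this common value. For each $a\in\mathcal A$, the assumption gives
$$
\beta_x\{a(x_i)\}=\beta_{x'}\{a(x_i')\}\quad\text{almost surely}. \tag{8}
$$
Take $a$ piecewise linear through $(0,0)$, $(c,u)$, $(c',v)$ and $(1,1)$, where $c<c'$ are rational and $u<v$. By Fubini's theorem, almost every pair $(x,x')$ has the following property. For all such $c,c'$, the equality in (8) holds for almost every $(u,v)$, and it also holds for $u=c$ and almost every $v$. Fix a pair with this property.

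If $x_i=x_i'$, take $c<x_i<c'$. Then $a(x_i)$ is a fixed convex combination of $u$ and $v$. So $\beta_x=\beta_{x'}$ almost everywhere.

Now let $x_i<x_i'$; the opposite case is symmetric. As $(c,c')\to(x_i,x_i')$, the affine map $(u,v)\mapsto(a(x_i),a(x_i'))$ tends to the identity. Hence $\beta_x(s)=\beta_{x'}(s')$ for almost every pair $s<s'$. This forces $\beta_x$ and $\beta_{x'}$ to equal the same constant almost everywhere. To find the constant, take $x_i<c<x_i'$ and $u=c$. Then $a(x_i)=x_i$, so the left side of (8) equals one. Also $a(x_i')$ is a nonconstant affine function of $v$. So the constant is one, and both $x$ and $x'$ lie in $C_i$.

In all cases the function $\eta_i(x)=x_i1\{x\notin C_i\}$ satisfies $\eta_i(x)=\eta_i(x')$. Its conditional variance given $\tau$ is thus zero, so it is a function of $\tau$. Define
$$
\Omega_S=\{x:\ \eta_i(x)\neq0\text{ exactly for }i\in S\}.
$$
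Then $\Omega_S\in\sigma(\tau)$, and $x_S$ is a function of $\tau$ on $\Omega_S$.

Let $\varphi$ be a Borel function of $\tau$ that vanishes almost everywhere outside $\Omega_S$. Let $i\notin S$, and let $s$ be uniform and independent of $x$. On $\{\varphi(x)\ne0\}$ we have $x\in C_i$, and hence $\varphi(x^s)=\varphi(x)$, almost surely. The pair $(x,x^s)$ is exchangeable, so the same holds on $\{\varphi(x^s)\ne0\}$. Thus $\varphi$ does not depend on $x_i$. Taking $\varphi=1_{\Omega_S}$ and the coordinates of $\tau1_{\Omega_S}$, we conclude that these are functions of $x_S$. $\square$

**Lemma 4.** *Let $T\in\mathbb G$ and $A,B\subset[d]$. If $T_A$, $T_B$ and $T_{A\cap B}$ are each piecewise a subvector, then $T_A\perp T_B\mid T_{A\cap B}$ under $\lambda$.*

*Proof.* Condition on a value of $T_{A\cap B}$ outside a null set. This value determines its piece, with index $S_0$ say, and the value of $x_{S_0}$. The piece belongs to $\sigma(x_{S_0})$, and on it $T_{A\cap B}$ and $x_{S_0}$ generate the same $\sigma$-algebra. So the coordinates outside $S_0$ are conditionally independent and uniform. Because $T\lambda$ has a positive density, the conditional law of $(T_A,T_B)$ is equivalent to the product of its two marginals.

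Let $\Omega^A_S$ and $\Omega^B_{S'}$ be pieces of $T_A$ and $T_B$ with positive conditional probability. Suppose that $i\in(S\cap S')\setminus S_0$. Then $x_i=\alpha(T_A)$ on $\Omega^A_S$ and $x_i=\alpha'(T_B)$ on $\Omega^B_{S'}$, for measurable functions $\alpha,\alpha'$. The intersection of the two pieces is a rectangle in $(T_A,T_B)$. On this rectangle $\alpha(T_A)=\alpha'(T_B)$ almost surely, and hence also almost surely under the product law. Independent variables that are almost surely equal are constant. So $x_i$ is constant on $\Omega^A_S$, which is impossible for a uniform variable.

Thus $S\cap S'\subset S_0$ for all such pairs. Let $R$ and $R'$ be the unions of all such $S$ and of all such $S'$. Conditionally, $T_A$ is a function of $x_R$ and $T_B$ is a function of $x_{R'}$. Since $R\cap R'\subset S_0$, they are conditionally independent. $\square$

We now finish the proof of the theorem. Part (1) is in Lemma 1.

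For part (2), let $T\in H$ and $k\in K$, and let $D$ be a down-set. Apply Lemma 2 to $g=TkT^{-1}$ and to each $j\in D$. This gives $\{y:g_D(y)=y_D\}\in\sigma(y_D)$. Substituting $y=T(x)$, we obtain $\{T_D\circ k=T_D\}\in\sigma(T_D)$. Lemma 3 then applies.

For part (3), intersections of down-sets are down-sets. So part (2), Lemma 4 and (F) give $H\lambda\subset L_\prec$. Conversely, a map of the form (1) is a product of elements of the groups $\Gamma(j\mid\mathrm{pa}(j))$, applied to children before their parents. By part (1), $\Gamma_\prec\subset H$. Proposition 1 now gives $L_\prec\subset H\lambda$. $\square$

### 6.3 Proof of Theorem 1

To handle many-to-one maps we add a coordinate $x_{d+1}$. Let $\widetilde{\mathcal P}$ and $\widetilde{\mathbb G}$ be the analogues of $\mathcal P$ and $\mathbb G$ on $(0,1)^{d+1}$. A map on $\Omega$ is regarded as a function of the first $d$ coordinates. The following lemma is a form of a theorem of Rokhlin (1949).

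**Lemma 5.** *Let $P,P'\in\mathcal P$. Let $\tau,\tau'$ be Borel maps from $\Omega$ into a standard Borel space with $\tau P=\tau'P'$. Then there is $g\in\widetilde{\mathbb G}$ such that $g(P\otimes\lambda)=P'\otimes\lambda$ and $\tau'\circ g=\tau$.*

*Proof.* Let $c:(0,1)^{d+1}\to(0,1)$ be a Borel isomorphism. Under $P\otimes\lambda$, the conditional distribution function $F(\cdot\mid\tau)$ of $c$ is continuous, because $x_{d+1}$ is independent of $\tau$ and has no atoms. So $w=F(c\mid\tau)$ is uniform and independent of $\tau$, and $c=F^{-1}(w\mid\tau)$ almost surely. Thus $(\tau,w)$ is an isomorphism, modulo null sets, from $P\otimes\lambda$ to $\tau P\otimes\lambda$. Compose it with the inverse of the corresponding isomorphism for $(P',\tau')$. $\square$

Sufficiency in Theorem 1 is Proposition 1. For necessity, let $M$ be a reducible copula hypothesis containing $\lambda$. Let $\widetilde M\subset\widetilde{\mathcal P}$ consist of the laws whose marginal on $\Omega$ lies in $M$. Let $H$ be the symmetry group of the closure of $\widetilde M$. It is closed and contains every symmetry of $\widetilde M$. In particular, it contains $\mathcal A^{d+1}$ and $\Gamma(d+1\mid[d])$.

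By Theorem 2, the orbit $H\lambda$ is the lattice model of an order in which $d+1$ is the greatest element. Let $\prec$ be the restriction of this order to $[d]$. The marginals on $\Omega$ of the laws in $H\lambda$ then form $L_\prec$. Since $H\lambda$ lies in the closure of $\widetilde M$, we get $L_\prec\subset\overline M$.

Now let $P\in M$. By (R1) and Lemma 5, there is $g\in\widetilde{\mathbb G}$ with $g\lambda=P\otimes\lambda$ and $T_P\circ g=T_\lambda$. For any $Q\in\widetilde{\mathcal P}$, two applications of (R2) give
$$
Q\in\widetilde M\iff T_\lambda Q\in\mathcal N\iff T_P(gQ)\in\mathcal N\iff gQ\in\widetilde M .
$$
Hence $g\in H$, so $P\otimes\lambda\in H\lambda$ and $P\in L_\prec$. We have shown that $M\subset L_\prec\subset\overline M$, which proves both assertions. $\square$

### 6.4 Proof of Theorem 3

Write $E_S$ for conditional expectation given $x_S$, and put $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. For the Markov model of a directed acyclic graph, the tangent space is the orthogonal sum
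$$
\mathcal T_P=\mathbb R\oplus\bigoplus_{j=1}^d\{f\in L^2(P):\ f=E_{\mathrm{fa}(j)}f,\ E_{\mathrm{pa}(j)}f=0\}; \tag{9}
$$
see, for example, Rotnitzky and Smucler (2020).

Let $\mathcal H_S\subset L^2(\lambda)$ be the closed span of the products $\prod_{j\in S}f_j(u_j)$ with $\int f_j=0$. Let $\mathcal F$ be the family of nonempty subsets of $[d]$ that have no greatest element under $\prec$. By (9), $\mathcal T_\lambda^\perp=\bigoplus_{S\in\mathcal F}\mathcal H_S$. Expanding (2) gives $\kappa=\sum_{S\in\mathcal F}\prod_{j\in S}s_j$.

Put $e_t(u)=e^{\mathrm itu}-\int_0^1e^{\mathrm itv}dv$. Then $s(u,v)$ is the integral of $e_t(u)\overline{e_t(v)}$ against the standard Cauchy law in $t$. So $\kappa$ is positive semidefinite, and $\Phi$ is bounded and continuous. For a finite signed measure $\mu$, it also follows that
$$
\int\Phi\,d\mu=0\iff\int\prod_{j\in S}e_{t_j}(u_j)\,d\mu=0\ \text{ for all }S\in\mathcal F\text{ and all }t. \tag{10}
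$$
The functions $e_t$ span a dense subspace of the centred functions. Hence, for $f\in L^2(\lambda)$, we have $\int f\Phi\,d\lambda=0$ exactly when $f\in\mathcal T_\lambda$. For $P\in L_\prec$, the map $R_P$ preserves $L_\prec$ and sends $P$ to $\lambda$, so $\mathcal T_P=\{f\circ R_P:f\in\mathcal T_\lambda\}$. This shows that $\Phi\circ R_P$ is a pivotal score.

(1) Let $U=R_P(X)$, so that $\rho(P)=\|E\Phi(U)\|^2$. This vanishes when $P\in L_\prec$. For any $P$, the variable $U_j$ is uniform and independent of $X_{\mathrm{pa}(j)}$, and hence of $U_{\mathrm{pa}(j)}$. So the products in (10) have mean zero whenever $S$ has a greatest element. If $\rho(P)=0$, they have mean zero for all nonempty $S$. Then $U$ has the characteristic function of $\lambda$, and $P=R_P^{-1}\lambda\in L_\prec$.

If $Q\to P^*$ in total variation, the conditional distribution functions converge in measure. Thus $R_Q\to R_{P^*}=R_P$ in measure. Consistency follows from the law of large numbers and the boundedness and continuity of $\Phi$.

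(2) We claim that every density $r$ in $L_\prec$ satisfies
$$
\Big\|\int\Phi r\,d\lambda\Big\|\le C\epsilon^2,\qquad\epsilon=\|\sqrt r-1\|_2, \tag{11}
$$
where $C$ denotes constants depending only on $d$. Number the variables compatibly with $\prec$. Write $r=\prod_jr_j(u_j\mid u_{\mathrm{pa}(j)})$ and $r_{<j}=\prod_{i<j}r_i$. Let $\varphi=\langle h,\Phi\rangle$ with $\|h\|\le1$, and put $\psi_j=\int\varphi\,(r_j-1)\,du_j\cdots du_d$.

Since $\varphi\perp\mathcal T_\lambda$, the function $E_{\mathrm{fa}(j)}\varphi$ does not depend on $u_j$. Hence $\int\psi_j\,d\lambda=0$, and telescoping gives
$$
\int\varphi r\,d\lambda=\sum_j\int\psi_j\,(r_{<j}-1)\,d\lambda .
$$
Let $\chi_j^2=\int(\sqrt{r_j}-1)^2du_j\le2$. Then $|\psi_j|\le C\chi_j$. Marginalization does not increase Hellinger distance, so
$$
\|\sqrt{r_{<j}}-1\|_2\le\epsilon,\qquad\|\chi_j\sqrt{r_{<j}}\|_2=\|\sqrt{r_{<j+1}}-\sqrt{r_{<j}}\|_2\le2\epsilon .
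$$
These bounds imply $\|\chi_j\|_2\le4\epsilon$. Factor $r_{<j}-1=(\sqrt{r_{<j}}-1)(\sqrt{r_{<j}}+1)$ and apply the Cauchy–Schwarz inequality. This proves (11).

By Proposition 1, $R_{\widehat Q}P\in L_\prec$. Its Hellinger distance from $\lambda$ equals that between $P$ and $\widehat Q$. Consider
$$
n^{-1/2}\sum_a\big[\Phi\{R_{\widehat Q}(X^{(a)})\}-\Phi\{R_P(X^{(a)})\}\big]. \tag{12}
$$
Given $\widehat Q$, its mean is $o_p(1)$ by (11). Its conditional variance is $o_p(1)$ because $R_{\widehat Q}\to R_P$ in measure. The central limit theorem in Hilbert space now gives (2).

(3) By contiguity, (12) remains $o_p(1)$. Le Cam's third lemma gives the shift $\delta$. The last assertion is (S2), which was proved above. $\square$

### 6.5 Proof of Theorem 4

Theorem 1 gives (2)$\iff$(3), and Section 6.4 gives (3)$\Rightarrow$(1). In the directed case, (4)$\Rightarrow$(3) is immediate.

For an undirected graph, let $\mathrm{ne}[i]$ consist of $i$ and its neighbours. Condition (4) says exactly that $\mathrm{ne}[i]$ and $\mathrm{ne}[j]$ are nested for every edge $ij$. If it holds, orient each edge from the larger neighbourhood to the smaller, breaking ties by index. The result is acyclic and transitive, and any two parents of a vertex are adjacent. It therefore has the same Markov model as $G$ (Lauritzen, 1996). This proves (4)$\Rightarrow$(3).

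It remains to prove (1)$\Rightarrow$(4). For a positive definite correlation matrix $\Sigma$, let $P_\Sigma\in\mathcal P$ be the Gaussian copula, and let $\xi_j$ be the normal score of $x_j$. On the span of $\xi_1,\dots,\xi_d$ in $L^2(P_\Sigma)$, the operator $E_S$ acts as the orthogonal projection $\pi_S$ onto the span of $\xi_S$.

**Lemma 6.** *Let $M$ have a pivotal score. Let $\mathcal S$ be a connected set of correlation matrices that contains the identity, with $P_\Sigma\in M$ for $\Sigma\in\mathcal S$. Suppose there are fixed integers $m(S)$ such that, at each of these laws, the orthogonal projection onto $\mathcal T_P^\perp$ is $\sum_{S\subset[d]}m(S)E_S$. Then $\pi_S\pi_{S'}=\pi_{S\cap S'}$ whenever $\Sigma\in\mathcal S$ and $m(S)m(S')\ne0$.*

*Proof.* Let $P=P_\Sigma$. By (S2), $\mathcal T_P^\perp$ is the closure of the set of functions $\langle h,\Phi_P\rangle$. By (S1) and Lemma 5, there is $g\in\widetilde{\mathbb G}$ with $g(P\otimes\lambda)=\lambda$ and $\Phi_\lambda\circ g=\Phi_P$. Work on $(0,1)^{d+1}$. The unitary map $f\mapsto f\circ g$ carries $\mathcal T_\lambda^\perp$ onto $\mathcal T_P^\perp$. So it intertwines the operators $\sum_Sm(S)E_S$ taken under $\lambda$ and under $P\otimes\lambda$.

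Let $\mu_S^P$ be the law of two points with law $P\otimes\lambda$ that share $x_S$ and are conditionally independent given $x_S$. Then $\langle f,E_Sf'\rangle=\int f(x)f'(x')\,d\mu_S^P$. Consequently, $g\times g$ carries $\sum_Sm(S)\mu_S^P$ to $\sum_Sm(S)\mu_S^\lambda$.

The measure $\mu_S^P$ is concentrated on pairs that agree in exactly the coordinates in $S$. These measures are thus mutually singular, and the total variation measure of $\sum_Sm(S)\mu_S^P$ is $\sum_S|m(S)|\mu_S^P$. The map $g\times g$ is injective on a set that carries all of them, so it preserves total variation measures. Hence the same unitary map intertwines the two versions of
$$
\sum_S|m(S)|E_S .
$$

Under $\lambda$ the projections $E_S$ commute, so this operator has integer spectrum. Therefore all eigenvalues of $\sum_S|m(S)|\pi_S$ are integers. The trace of its square is
$$
\sum_{S,S'}|m(S)m(S')|\Big\{|S\cap S'|+\big\|(\pi_S-\pi_{S\cap S'})(\pi_{S'}-\pi_{S\cap S'})\big\|_{\mathrm{HS}}^2\Big\},
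$$
where the norm is the Hilbert–Schmidt norm. This is an integer valued continuous function of $\Sigma\in\mathcal S$, so it is constant. The norms vanish at the identity matrix, and hence they vanish throughout $\mathcal S$. The product inside each norm equals $\pi_S\pi_{S'}-\pi_{S\cap S'}$. $\square$

*Directed graphs.* Let $\mathcal S$ consist of all correlation matrices of Gaussian laws that are Markov to $G$. It is a continuous image of the space of edge coefficients and error variances, so it is connected. By (9), Lemma 6 applies with
$$
m=\delta_{[d]}-\delta_\varnothing+\sum_j\{\delta_{\mathrm{pa}_G(j)}-\delta_{\mathrm{fa}_G(j)}\},
$$
where $\delta_S$ is the unit mass at $S$. This is the standard imset of Studený (2005).

Let $\mathcal L$ be the family generated by $\varnothing$, $[d]$ and the support of $m$ under unions and intersections. It is the family of down-sets of a preorder, in which $i\preceq j$ if every member containing $j$ contains $i$. Let $\prec$ be the associated partial order. We show that $M$ and $L_\prec$ contain the same Gaussian copulas.

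Let $\Sigma\in\mathcal S$. The $\xi_j$ are linearly independent. So whenever $\pi_A$ and $\pi_B$ commute, we have $\pi_{A\cap B}=\pi_A\pi_B$ and $\pi_{A\cup B}=\pi_A+\pi_B-\pi_A\pi_B$. By Lemma 6, all $\pi_A$ with $A\in\mathcal L$ therefore lie in one commutative algebra. For Gaussian variables this gives $\xi_A\perp\xi_B\mid\xi_{A\cap B}$ for all $A,B\in\mathcal L$. By (F), $P_\Sigma\in L_\prec$.

Conversely, let $P_\Sigma\in L_\prec$. For $S\in\mathcal L$ we have $\log\det\Sigma_{SS}=\sum_{j\in S}w_j$, where $w_j=\log\operatorname{var}(\xi_j\mid\xi_i:i\prec j)$. Also $\sum_{S\ni j}m(S)=0$ for every $j$. Hence $\sum_Sm(S)\log\det\Sigma_{SS}=0$, that is,
$$
\log\det\Sigma=\sum_j\log\operatorname{var}(\xi_j\mid\xi_{\mathrm{pa}_G(j)}).
$$
In an ordering compatible with $G$, the left side is the sum of the log conditional variances given all predecessors. Each of these terms is at most the corresponding term on the right, so equality holds term by term. Thus $P_\Sigma$ is Markov to $G$.

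The conditional independences shared by all Gaussian laws Markov to a directed acyclic graph are exactly its $d$-separations (Spirtes, Glymour and Scheines, 2000). So $G$ and the transitive graph of $\prec$ have the same $d$-separations. This is (4).

*Undirected graphs.* Suppose that (4) fails. Then there are an edge $ij$ and vertices $k\in\mathrm{ne}[i]\setminus\mathrm{ne}[j]$ and $l\in\mathrm{ne}[j]\setminus\mathrm{ne}[i]$. Let $\mathcal S$ consist of the matrices with $\Sigma_{ij}=\theta\in(-1,1)$ and all other correlations zero. For $P=P_\Sigma$,
$$
L^2(P)=\bigoplus_{R\subset[d]\setminus\{i,j\}}\mathcal H_R\otimes L^2(x_i,x_j). \tag{13}
$$
Since $ij$ is an edge, each complete set $R$ in this sum has a largest subset $J(R)\subset\{i,j\}$ for which $R\cup J(R)$ is complete. We claim that
$$
\mathcal T_P=\bigoplus_{R\text{ complete}}\mathcal H_R\otimes L^2(x_{J(R)}). \tag{14}
$$
Exponential tilting by a bounded function of a complete set stays in $M$, so the right side is contained in $\mathcal T_P$. Conversely, let $a,b$ be nonadjacent vertices. Applying (9) to the model $X_a\perp X_b\mid X_{[d]\setminus\{a,b\}}$ gives $\mathcal T_P\subset L^2(x_{-a})+L^2(x_{-b})$. In (13), this constraint removes the summands with $a,b\in R$. When $a\in R$ and $b\in\{i,j\}$, it removes the dependence of that summand on $x_b$. Together these constraints give (14).

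By Möbius inversion, choose integers $m_0(S)$ with $\sum_{S\supset A}m_0(S)=1\{A\text{ is complete}\}$ for every $A$. On the summand $R$ of (13), the operator $\sum_Sm_0(S)E_S$ acts on the second factor as $\sum_{J\subset\{i,j\}}c_JE_J$, where
$$
\sum_{J'\supset J}c_{J'}=1\{R\cup J\text{ is complete}\}.
$$
This operator is $E_{J(R)}$ when $R$ is complete, and zero otherwise. So $\sum_Sm_0(S)E_S$ is the projection onto (14), and Lemma 6 applies with $m=\delta_{[d]}-m_0$.

Take maximal complete sets $S\supset\{k,i\}$ and $S'\supset\{j,l\}$. Then $m(S)=m(S')=-1$, $j\notin S$ and $i\notin S'$. For $\theta\ne0$ we obtain $\pi_S\pi_{S'}\xi_j=\theta\xi_i\neq0$, whereas $\pi_{S\cap S'}\xi_j=0$. By Lemma 6, $M$ has no pivotal score. $\square$

## References

Andersson, S. A., Madigan, D., Perlman, M. D. and Triggs, C. M. (1997). A graphical characterization of lattice conditional independence models. *Annals of Mathematics and Artificial Intelligence* 21, 27–50.

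Andersson, S. A. and Perlman, M. D. (1993). Lattice models for conditional independence in a multivariate normal distribution. *Annals of Statistics* 21, 1318–1358.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* 38, 150–164.

Bergsma, W. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

Cai, Z., Li, R. and Zhang, Y. (2021). A distribution free conditional independence test with applications to causal discovery. arXiv:2105.07555.

Draisma, J., Kuhnt, S. and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. *Annals of Statistics* 41, 1944–1969.

Draisma, J. and Zwiernik, P. (2015). Automorphism groups of Gaussian chain graph models. arXiv:1501.03013.

He, C., Gao, Y., Zhu, L. and Huang, J. (2025). From conditional to unconditional independence: testing conditional independence via transport maps. arXiv:2504.09567.

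Khmaladze, E. (2016). Unitary transformations, empirical processes and distribution free testing. *Bernoulli* 22, 563–588.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

Letac, G. and Massam, H. (2007). Wishart distributions for decomposable graphs. *Annals of Statistics* 35, 1278–1323.

Patra, R. K., Sen, B. and Székely, G. J. (2016). On a nonparametric notion of residual and its applications. *Statistics and Probability Letters* 109, 208–213.

Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. *Journal of Machine Learning Research* 22.

Rokhlin, V. A. (1949). On the fundamental ideas of measure theory. *Matematicheskii Sbornik* 25, 107–150.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23, 470–472.

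Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

Song, K. (2009). Testing conditional independence via Rosenblatt transforms. *Annals of Statistics* 37, 4011–4045.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Zhang, K., Xie, S., Ng, I. and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *Proceedings of the 41st International Conference on Machine Learning*.
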